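\documentclass[10pt,a4paper]{article}
\usepackage[margin=68pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\br}{\boldsymbol r}
\newcommand{\by}{\boldsymbol y}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bn}{\boldsymbol\eta}

\begin{document}

\title{Greedy Outlier Deletion versus $\ell_1$ Regression -- A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Greedy Algorithm for Robust Denoising (GARD) fits a linear model by repeatedly deleting the observation with the largest Least-Squares residual. It was reported to outperform $\ell_1$ methods in simulations. We compare it with Least Absolute Deviations (LAD) on a common design with $n$ rows. Let $\rho_s$ be the largest fraction of the $\ell_1$ norm of a fitted vector that $s$ observations can carry. LAD corrects all patterns of $s$ outliers exactly when $\rho_s<1/2$. We show that the worst-case threshold for GARD has order $(s/n)^{1/3}$. If $\rho_s\le\frac18(s/n)^{1/3}$, then GARD recovers the regression vector, and does so stably when a bound on the inlier noise is known. For all $n\ge8s$, it fails on some design with $\rho_s\le3(s/n)^{1/3}$. Up to a logarithmic factor, such examples exist with two predictors. Over networks with at most $n$ difference measurements and edge connectivity at least $\lambda$, where $2\le\lambda\le n/8$, the least number of outliers that defeats GARD has order $1+\lambda^{3/2}/\sqrt n$, whereas LAD corrects any number below $\lambda/2$. Finally, neither method dominates the other: each can correct a constant fraction of outliers on a design where the other fails with at most two.
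\end{abstract}

\section{Introduction}

There are two classical ways to protect a linear regression from gross errors. One is to fit by Least-Squares, discard the worst observation and fit again. The other is to minimize the sum of the absolute residuals. Their relative merit has long been debated, particularly in geodesy, mostly through examples and simulations \cite{schwarz,baselga}.

Papageorgiou, Bouboulis and Theodoridis \cite{gard} derived a procedure of the first kind from Orthogonal Matching Pursuit (OMP) and named it GARD. Without inlier noise, they proved that it identifies an $s$-sparse outlier vector $\bu_0$ when
\begin{equation}\label{eq:old}
\delta_s^2<\frac{\min\{|u_i|:u_i\neq0\}}{2\|\bu_0\|_2}.
\end{equation}
Here $\delta_s$ is the cosine of the smallest angle between the range of the design $\X\in\Real^{n\times m}$ and an $s$-dimensional coordinate subspace. Since $\delta_s^2\ge s/n$, condition \eqref{eq:old} confines $s$ to $O(n^{2/3})$. Their experiments go much further. GARD tolerates sizeable fractions of outliers, often after discarding a few clean points, and it does better than the $\ell_1$ schemes tested. It is natural to ask whether their theory can be improved until it covers the designs on which $\ell_1$ regression works.

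Those designs are known exactly. Define the \emph{concentration constant}
\begin{equation}\label{eq:rho}
\rho_s=\max\Big\{\frac{\|\bv_S\|_1}{\|\bv\|_1}:\ \bv=\X\bt\neq\mathbf0,\ |S|\le s\Big\}.
\end{equation}
LAD corrects $s$ outliers if and only if $\rho_s<1/2$. Let $s_L$ be the largest such $s$, and let $\beta=s_L/n$. We determine, up to constants, how small $\rho_s$ must be to guarantee the same for GARD.

\begin{itemize}
\item GARD corrects $s$ outliers if $\rho_s\le\frac18(s/n)^{1/3}$ or if $\rho_s\le\frac1{16}\sqrt\beta$. No condition on angles or on outlier magnitudes is needed (Corollary \ref{cor:pos}).
\item These statements become false if $\frac18$ is replaced by $3$, or $\frac1{16}$ by $4$. The examples cover every scale of $s$, $n$ and $\beta$ at which the conditions can hold (Corollary \ref{cor:neg}).
\item On network designs LAD is optimal, and the worst-case fraction that GARD corrects has order $\beta^{3/2}$, up to $O(1/n)$. Two outliers can defeat GARD on a network where LAD corrects order $n^{1/3}$ (Corollary \ref{cor:net}). On suitable networks a gap persists for random outliers (Corollary \ref{cor:rand}).
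\item With two predictors the cube-root threshold is still tight up to a logarithmic factor. With one predictor it is not (Theorem \ref{th:two}, Proposition \ref{prop:one}).
\item On one family of designs, GARD corrects a constant fraction of outliers while LAD fails with two (Theorem \ref{th:rev}).
\end{itemize}
Throughout, success means recovery of the regression vector. GARD is allowed to discard clean observations on the way.

Section \ref{sec:rel} fixes the model and reviews earlier work, and Section \ref{sec:gard} describes GARD. The results are in Section \ref{sec:th}, followed by conclusions in Section \ref{sec:con}. The longer proofs are in the appendices.

\textbf{Notations:} For an index set $S$, $S^c$ is its complement and $\bv_S$ is the restriction of $\bv$ to $S$. The standard basis vectors are $\be_i$, the all-ones vector is $\mathbf1$, and $x_+=\max\{x,0\}$. An observation that is not an outlier is called \emph{clean}.

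\section{Preliminaries and related work}\label{sec:rel}

We use the model of \cite{gard},
\begin{equation}\label{eq:model}
\by=\X\bt_0+\bu_0+\bn,\qquad \|\bu_0\|_0\le s,\qquad\|\bn\|_2\le\epsilon_0,
\end{equation}
where $\X$ has full column rank and $\epsilon_0$ is known.

\begin{definition}
A method \emph{corrects $s$ outliers} on $\X$ if, for $\epsilon_0=0$, it returns $\bt_0$ for all $\bt_0$ and $\bu_0$ in \eqref{eq:model}, however ties are broken.
\end{definition}

The following lines of work are the closest to ours.

\begin{itemize}
\item \textbf{$\ell_1$ regression.} LAD minimizes $\|\by-\X\bt\|_1$. It recovers $\bt_0$ for all outliers supported on $S$ if and only if $\|\bv_S\|_1<\|\bv_{S^c}\|_1$ for every $\bv=\X\bt\ne\mathbf0$. This is the null space property \cite{candes}, \cite[Ch.~4]{foucart}.

\item \textbf{GARD and data snooping.} Kallummil and Kalyani \cite{kk} gave GARD a stopping rule that needs no noise statistics. Their guarantee still assumes \eqref{eq:old}. Iterated data snooping \cite{baarda,schwarz} is the same procedure with standardized residuals. Schwarz and Kok \cite{schwarz} showed by example that it can do much better than LAD. Theorem \ref{th:rev} gives a separation for GARD that is uniform over outlier patterns and grows linearly in $n$.

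\item \textbf{OMP with extra iterations.} Tropp's condition \cite{tropp04}, under which OMP selects only correct atoms, also guarantees $\ell_1$ recovery. Zhang \cite{zhang} allowed wrong selections under restricted eigenvalue conditions; see also \cite{wang}. The closest result to Theorem \ref{th:pos} is Temlyakov's bound under $\ell_1$ incoherence \cite[Theorem 2.7]{tem}. It uses an inequality for every subset of the support. Since one outlier may account for most of $\rho_s$, bounds of this kind lead to about $s(1+n\rho_s^2)\log n$ iterations. We obtain $O(s+n\rho_s^2)$, which is what is needed to match the lower bound.

\item \textbf{Electrical networks.} On a network design the residuals are currents, and GARD acts like the fuse model of \cite{fuse}. The exponent $1/3$ also appears in the maximum flow algorithm of Christiano et al.\ \cite{ckmst}, which deletes edges with large current and tracks the energy. The graph in Theorem \ref{th:ladder} is adapted from a known ladder that has high connectivity and large effective resistances \cite[Fig.~3]{ao}. The analysis of greedy deletion on it is, to our knowledge, new.
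\end{itemize}

Our positive result uses the Pietsch factorization with the little Grothendieck constant. It is stated in transposed form in \cite{tropp09}.

\begin{lemma}\label{lem:pietsch}
Let $\mathbf B$ be a linear map from a finite-dimensional real Euclidean space to $\Real^s$, with $\|\mathbf B\boldsymbol x\|_1\le\Gamma\|\boldsymbol x\|_2$ for all $\boldsymbol x$. Then $\mathbf B=\operatorname{diag}(\sqrt{d_1},\dots,\sqrt{d_s})\,\mathbf C$, where $\|\mathbf C\|_2\le1$, $d_i\ge0$ and $\sum_id_i\le\frac\pi2\Gamma^2$.
\end{lemma}

\section{GARD as a deletion rule}\label{sec:gard}

In \cite{gard}, GARD appends columns $\be_j$ to $\X$. Appending $\be_j$ is equivalent to deleting observation $j$, so the algorithm can be written as follows. Start from $T_0=\emptyset$ and, for $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Let $\bt^{(k)}$ be the Least-Squares fit to the observations outside $T_k$. Let $\br^{(k)}$ equal $\by-\X\bt^{(k)}$ outside $T_k$ and zero on $T_k$.
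\item If $\|\br^{(k)}\|_2\le\epsilon_0$, return $\bt_*=\bt^{(k)}$.
\item Otherwise, add to $T_k$ an index that maximizes $|r^{(k)}_j|$, to obtain $T_{k+1}$.
\end{enumerate}
Write $L_k=\|\br^{(k)}\|_2^2$ and $\tau_k=\|\br^{(k)}\|_\infty$. Then
\begin{equation}\label{eq:basic}
\X^T\br^{(k)}=\mathbf0,\qquad L_k-L_{k+1}\ge\tau_k^2 .
\end{equation}
The first relation is the system of normal equations. It shows that a row with nonzero residual lies in the span of the other retained rows, so every fit is unique. The second follows by using $\bt^{(k)}$ as a competitor at step $k+1$. Adding $\X\bt$ to $\by$ shifts every fit by $\bt$ and changes no residual. Hence all proofs take $\bt_0=\mathbf0$.

\section{Theoretical results}\label{sec:th}

We first give the sufficient condition and then the examples that match it. Networks and designs with few predictors are treated afterwards.

\subsection{A sufficient condition}

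The mean of the $s$ largest magnitudes of a vector does not increase with $s$, and $\rho_n=1$. Therefore
\begin{equation}\label{eq:concave}
\rho_\ell\le\frac\ell s\,\rho_s\quad(1\le s\le\ell\le n),\qquad\rho_s\ge\frac sn .
\end{equation}

\begin{theorem}\label{th:pos}
Let $1\le s\le\ell\le n$ be integers with $\rho_\ell<1$ and
\begin{equation}\label{eq:cond}
5s+\frac{2\pi n\rho_s^2}{(1-\rho_\ell)^2}\le\ell .
\end{equation}
For all data of the form \eqref{eq:model}, GARD stops after at most $\ell-s$ deletions, and
\[
\|\X(\bt_*-\bt_0)\|_1\le\frac{2\sqrt n\,\epsilon_0}{1-\rho_\ell}.
\]
\end{theorem}
The proof is given in Appendix \ref{app:pos}.

\begin{corollary}\label{cor:pos}
Let $1\le s\le n$, and suppose that
\[
\text{(a)}\quad\rho_s\le\tfrac18(s/n)^{1/3}\qquad\text{or}\qquad\text{(b)}\quad\rho_s\le\tfrac1{16}\sqrt\beta .
\]
Then GARD corrects $s$ outliers. Under \eqref{eq:model}, its mean absolute prediction error satisfies $\frac1n\|\X(\bt_*-\bt_0)\|_1\le4\epsilon_0/\sqrt n$.
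\end{corollary}
\begin{proof}
Put $\rho=\rho_s$. In each case we verify \eqref{eq:cond} for some $\ell$ with $\rho_\ell\le1/2$.

(a) By \eqref{eq:concave}, $\rho\le\rho^{1/3}/8$, so $\rho\le8^{-3/2}<0.0445$. Take $\ell=\lfloor s/(3\rho)\rfloor$. Then $s\le\ell\le n$ and $\rho_\ell\le1/3$. Moreover,
\[
\Big(6s+\frac92\pi n\rho^2\Big)\frac{3\rho}s=18\rho+\frac{27\pi}2\,\frac{n\rho^3}s\le0.801+0.083<1 .
\]
So the left side of \eqref{eq:cond} is at most $s/(3\rho)-s\le\ell$.

(b) By \eqref{eq:concave}, $\beta<1/2$. Hence again $\rho<0.0445$, and $s\le s_L$. Take $\ell=s_L$. From $1/2\le\rho_{\ell+1}\le2\ell\rho/s$ we obtain $s\le4\ell\rho$. The left side of \eqref{eq:cond} is thus at most $\ell(20\rho+8\pi/256)<\ell$.
\end{proof}

\begin{remark}
Condition \eqref{eq:old} requires a principal angle above $45^\circ$. Corollary \ref{cor:pos} allows the angle to tend to zero. For $\X=(n^{3/5},1,\dots,1)^T$ we have $\delta_1\to1$ and $\rho_s\le(n^{3/5}+s)/n$, so (a) holds with $s=\lfloor n/30\rfloor$ for large $n$. On the other hand, \eqref{eq:old} ensures that no clean observation is deleted, which Corollary \ref{cor:pos} does not claim.
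\end{remark}

\subsection{The matching lower bound}

\begin{definition}
Let $h\ge2$, $b\ge1$ and $1\le s\le2b$ be integers. Put $m=h(h-1)+1$ and $M=2b/s$. The \emph{ladder design} has $m$ columns and the following rows:
\begin{itemize}
\item \emph{rails:} $bh$ copies of $(\be_i-\be_{i+1})^T$ for each $i<m$;
\item \emph{rungs:} $b$ copies of $\be_p^T$ for each of the $h$ \emph{stations} $p=1,1+h,1+2h,\dots,m$;
\item \emph{triggers:} $s$ copies of $M\be_1^T$.
\end{itemize}
\end{definition}

The design has full rank. Its number of rows, $n=bh^2(h-1)+bh+s$, lies between $bh^3/2$ and $bh^3$.

Outliers on the triggers pull $\bt$ in the direction $\mathbf1$. Under the $\ell_1$ loss, all $bh$ rungs resist this pull together. Under the squared loss the rails stretch, and most of the load falls on the nearest surviving rungs. GARD therefore removes the rungs one after another.

\begin{theorem}\label{th:ladder}
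The ladder design satisfies
\begin{equation}\label{eq:prof}
\rho_j\le\frac2h+\frac{j-s}{bh}\qquad(j\ge s).
\end{equation}
Let $\epsilon_0=0$, and let $\bu_0$ equal $aM$ on the triggers and zero elsewhere, with $a\ne0$. Then GARD deletes all the rungs and nothing else, and it returns $\bt_0+a\mathbf1$.
\end{theorem}
\begin{proof}
Let $\Delta=\sum_{i<m}|\theta_i-\theta_{i+1}|$. For every $i$ and every station $p$ we have $|\theta_i|\le|\theta_p|+\Delta$. Summing over the stations gives
\[
\|\X\bt\|_1\ge bh\Delta+b\sum_p|\theta_p|\ge bh\max\{\Delta,\|\bt\|_\infty\}.
\]
So a rail or a rung carries at most a fraction $1/(bh)$ of $\|\X\bt\|_1$, and a trigger carries at most $M/(bh)$. Since $M\ge1$ and $sM=2b$, this proves \eqref{eq:prof}.

By symmetry, let $a>0$. Suppose that only rungs have been deleted so far, and that at least one rung remains. Let $b_j$ be the number of remaining rungs at coordinate $j$. Let $\bt$ be the current fit and $r=M(a-\theta_1)$ the residual of a trigger. Summing the normal equations over the coordinates $j>i$, and then over all coordinates, gives
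\begin{equation}\label{eq:kirch}
bh(\theta_i-\theta_{i+1})=\sum_{j>i}b_j\theta_j\quad(i<m),\qquad 2br=I:=\sum_jb_j\theta_j .
\end{equation}
If $\theta_m\le0$, backward induction gives $\theta_i\le0$ for all $i$. Then $I\le0<r$, a contradiction. Hence $\theta_m>0$, and the same induction gives $\theta_1\ge\dots\ge\theta_m>0$.

Let $p$ be the first station with $b_p>0$, and put $J=\sum_{j>p}b_j\theta_j$. If $p=m$, then $J=0$. Otherwise, adding the first relation in \eqref{eq:kirch} for $i=p,\dots,p+h-1$ gives $J=b(\theta_p-\theta_{p+h})$. In both cases $J<b\theta_p$, so
\begin{equation}\label{eq:load}
0<I<2b\theta_p .
\end{equation}
A rung at $p$ has absolute residual $\theta_p$. By \eqref{eq:kirch} and \eqref{eq:load}, a trigger has residual $I/(2b)<\theta_p$, and a rail has absolute residual at most $I/(bh)<\theta_p$. Thus GARD continues and deletes a rung. When no rung remains, $a\mathbf1$ fits all retained observations exactly, and GARD returns it.
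\end{proof}

\begin{corollary}\label{cor:neg}
\leavevmode
\begin{enumerate}
\item[(a)] For all integers $s\ge1$ and $n\ge8s$, there is a design with $n$ rows and $\rho_s\le3(s/n)^{1/3}$ on which GARD does not correct $s$ outliers.
\item[(b)] For $h\ge8$, the ladder design has $\frac1{4h^2}\le\beta\le\frac2{h^2}$ and $\rho_s\le4\sqrt\beta$, and GARD does not correct $s$ outliers on it.
\item[(c)] There are arbitrarily large designs with $s_L\ge n/256$ on which GARD does not correct one outlier.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Take $b=s$ and $h=\lfloor(n/s)^{1/3}\rfloor\ge\frac23(n/s)^{1/3}$. Add zero rows until there are $n$ rows. They affect neither $\rho_s$ nor the run of GARD.

(b) For $j=\lceil bh/4\rceil\ge s$, inequality \eqref{eq:prof} gives $\rho_j<1/2$. The vector $\X\mathbf1$ has at most $2bh$ nonzero entries, so $\rho_{bh}\ge1/2$. Thus $bh/4\le s_L<bh$, which gives the bounds on $\beta$. Finally, $\rho_s\le2/h\le4\sqrt\beta$.

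(c) Take $h=8$ and $s=1$ in (b).
\end{proof}

\begin{remark}
By the proof of Corollary \ref{cor:pos}, its condition (a) forces $n>8s$, and its condition (b) forces $s\le n\beta^{3/2}/4$. In the ladder, $s$ ranges up to $2b$, which has order $n\beta^{3/2}$. So the examples cover the range of both conditions, up to constants.
\end{remark}

\begin{remark}
A different stopping rule cannot help, because every iterate has an error that is a nonzero multiple of $a$. Nor does the failure depend on the absence of noise. There are finitely many sets of rungs, and the comparisons in the proof are strict. For any $\epsilon_0$ and all sufficiently large $|a|$, GARD therefore deletes exactly the rungs for every $\|\bn\|_2\le\epsilon_0$.
\end{remark}

\subsection{Network designs}

A \emph{network design} comes from a connected multigraph with one reference vertex, whose value is zero. The values of the other vertices are the unknowns. Each edge measures the difference between its endpoints. Leveling networks and pairwise comparisons have this form.

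Let $\lambda$ be the edge connectivity. For $\bv=\X\bt$, let $C_t$ be the set of edges with exactly one endpoint of value greater than $t$. For every edge set $S$,
\begin{equation}\label{eq:coarea}
\|\bv_S\|_1=\int_{\Real}|C_t\cap S|\,dt .
\end{equation}
Every nonempty $C_t$ has at least $\lambda$ edges. Hence $\|\bv\|_1\ge\lambda\|\bv\|_\infty$ and $\rho_s\le s/\lambda$, so LAD corrects any $s<\lambda/2$. No method corrects more, since a minimum cut gives a vector $\bv$ with only $\lambda$ nonzero entries.

\begin{corollary}\label{cor:net}
Let $\lambda\ge2$ and $n\ge8\lambda$ be integers. Consider the networks with at most $n$ edges and edge connectivity at least $\lambda$. On all of them, GARD corrects any $s\le\lambda^{3/2}/(23\sqrt n)$ outliers. On one of them, it fails with at most $2+5\lambda^{3/2}/\sqrt n$ outliers.
\end{corollary}
\begin{proof}
The first bound implies $s/\lambda\le\frac18(s/n)^{1/3}$, because $23^2>512$. So Corollary \ref{cor:pos}(a) applies.

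For the second, take $h=\min\{\lambda,\lfloor\sqrt{n/(2\lambda)}\rfloor\}$, $b=\lceil\lambda/h\rceil$ and $s=2b$. Then $M=1$, and the ladder is a network whose rungs and triggers end at the reference vertex. Every cut contains a full bundle of rails or all the rungs, so the connectivity is at least $bh\ge\lambda$. The number of edges is at most $bh^3\le2\lambda h^2\le n$. If $h=\lambda$, then $s=2$. Otherwise $h\ge\frac23\sqrt{n/(2\lambda)}$, and $s\le2+2\lambda/h\le2+5\lambda^{3/2}/\sqrt n$.
\end{proof}

\begin{remark}
The same law, with other constants, holds for iterated data snooping with the stopping rule of GARD. That method deletes the index maximizing $r_j^2/(1-P_{jj})$, where $P_{jj}$ is the current leverage and $0/0=0$. This quantity equals $L_k-L_{k+1}$, so \eqref{eq:basic} and Theorem \ref{th:pos} remain valid. For the lower bound, use $h\ge3$ and $3b$ triggers with $M=1$. Inequality \eqref{eq:load} is unchanged, and the triggers and rails now have absolute residuals below $\frac23\theta_p$. Each of these rows occurs at least three times, so its leverage is at most $1/3$. Its standardized residual is therefore below $\theta_p$, and a rung is deleted.
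\end{remark}

In most experiments of \cite{gard}, the outliers have random positions and values $\pm a$. A gap remains under such a model.

\begin{corollary}\label{cor:rand}
Let $\epsilon_0=0$. Let each observation independently be an outlier with probability $p$, taking the values $\pm a\neq0$ with equal probability. There is a sequence of networks with $n\to\infty$ edges on which LAD is exact with probability tending to one for any $p\le1/4$, while GARD fails with probability tending to one for $p=n^{-1/2}\ln^2n$.
\end{corollary}
\begin{proof}
Take $Q=\lceil e^{h/16}\rceil$ ladders with $b=1$ and $s=2$, sharing only the reference vertex, and let $h\to\infty$. Each has $n_0\le h^3$ edges, and $n=Qn_0$.

Every cut is a disjoint union of cuts that isolate an interval of coordinates in one ladder. There are at most $Qh^4$ such cuts, each with at least $h$ edges. By Hoeffding's inequality, outliers form a strict minority of all of them, except with probability at most $Qh^4e^{-h/8}\to0$. On this event, \eqref{eq:coarea} gives the null space property for the outlier set.

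The design is block diagonal, so the deletions within one ladder form a complete run of GARD on that ladder. By Theorem \ref{th:ladder}, GARD fails if some ladder has equal outliers on its two triggers and no other outlier. For the stated $p$ we have $pn_0\to0$. So for large $h$, these independent events have probability $\frac12p^2(1-p)^{n_0-2}\ge p^2/4$ each. Finally, $Qp^2=(\ln n)^4/n_0\ge h/16^4\to\infty$.
\end{proof}

\subsection{Designs with one or two predictors}

The ladder has about $h^2$ columns. At a logarithmic cost, two columns are enough.

\begin{theorem}\label{th:two}
For all integers $s\ge1$ and $h\ge16$, there is a full rank design $\X\in\Real^{n\times2}$ with $sh^3\le n\le4sh^3\ln h$ and
\[
\rho_s\le\frac7h\le8\Big(\frac{s\ln(n/s)}n\Big)^{1/3}
\]
on which GARD does not correct $s$ outliers.
\end{theorem}
The proof is given in Appendix \ref{app:two}. One column is not enough.

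\begin{proposition}\label{prop:one}
If $m=1$, $1\le s\le n$ and $\rho_s<1/(2+2\ln(n/s))$, then GARD corrects $s$ outliers.
\end{proposition}
\begin{proof}
Scale the column to unit $\ell_1$ norm, and suppose that GARD returns $\theta\neq0$. Then it has deleted every clean nonzero row, in order of nonincreasing magnitude $q_1\ge q_2\ge\cdots$. Put $R_k=\sum_{i\ge k}q_i^2$. When the $k$-th of these rows is deleted, the current fit $\theta'$ is nonzero and the largest residual is $|\theta'|q_k$. The normal equation then gives $R_k\le\rho_sq_k$.

It follows that $R_1\le\rho_s^2$ and $R_{k+1}\le R_k-R_k^2/\rho_s^2$, so $R_k\le\rho_s^2/k$ by induction. Since $\frac k2q_k^2\le R_{\lceil k/2\rceil}$, we get $q_k\le2\rho_s/k$. Summing over the outlier rows, the first $s$ clean rows and the remaining rows gives $1\le2\rho_s+2\rho_s\ln(n/s)$, a contradiction.
\end{proof}

The thresholds above concern the worst design with a given $\rho_s$. On a particular design, the comparison with LAD can be completely reversed.

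\begin{theorem}\label{th:rev}
Let $N\ge10^4$ be an integer. Let $\X$ have $N$ rows $(1,0)$, $N$ rows $(0,1)$, and the two rows $N(0.6,\,0.3\pm0.02)$. Then GARD corrects $\lfloor N/100\rfloor$ outliers, whereas LAD does not correct two.
\end{theorem}
The proof is given in Appendix \ref{app:rev}.

\section{Conclusions}\label{sec:con}

Once clean observations may be discarded, GARD recovers the regression vector on many designs that violate the principal angle condition of \cite{gard}. Its guarantees cannot, however, be extended to all designs on which LAD succeeds. The worst-case threshold for $\rho_s$ has order $(s/n)^{1/3}$ in terms of $s$ and $n$, and order $\sqrt\beta$ in terms of the fraction that LAD corrects. The obstruction already occurs in unweighted networks and, up to a logarithmic factor, with two predictors. We have not determined the optimal constants, nor whether that logarithm is necessary for a fixed number of predictors.

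\appendix

\section{Proof of Theorem \ref{th:pos}}\label{app:pos}

The idea is to use Lemma \ref{lem:pietsch} to give each outlier a weight $w_i$, and then to show that the number of deletions is less than $4\sum_iw_i$.

\begin{proof}
Write $\bu=\bu_0$, and let $S$ be a set of size $s$ that contains its support. For every $U$ with $|U|\le\ell$ and every $\bv=\X\bt$,
\begin{equation}\label{eq:spread}
(1-\rho_\ell)\|\bv\|_1\le\|\bv_{U^c}\|_1\le\sqrt n\,\|\bv_{U^c}\|_2 .
\end{equation}
Put $K=\ell-s\ge1$. Suppose that GARD makes $K$ deletions and still has $L_K>\epsilon_0^2$.

\emph{Step 1: the weights.} Let $U=S\cup T_K$ and $\Gamma=\rho_s\sqrt n/(1-\rho_\ell)$. By \eqref{eq:spread}, a vector $\bv=\X\bt$ is determined by $\bv_{U^c}$, and $\|\bv_S\|_1\le\Gamma\|\bv_{U^c}\|_2$. Apply Lemma \ref{lem:pietsch} to the map $\bv_{U^c}\mapsto\bv_S$. We obtain numbers $d_i\ge0$, $i\in S$, with $\sum_i d_i\le\frac\pi2\Gamma^2$, such that every $\bv=\X\bt$ admits a vector $\bz$ with
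\begin{equation}\label{eq:z}
v_i=\sqrt{d_i}\,z_i\quad(i\in S),\qquad\|\bz\|_2\le\|\bv_{U^c}\|_2 .
\end{equation}
Set $w_i=1+d_i$.

\emph{Step 2: a bound on the residual energy.} Fix $k\le K$, and write $R=T_k^c$, $\bv=\X\bt^{(k)}$ and $\br=\br^{(k)}$. We have $\bn_R=\br_R-(\bu-\bv)_R$ and $\langle\br,\bv\rangle=0$. Hence
\begin{equation}\label{eq:energy}
\epsilon_0^2\ge\|\bn_R\|_2^2=L_k-2\langle\br,\bu\rangle+\|(\bu-\bv)_R\|_2^2 .
\end{equation}
The sets $S\cap R$ and $U^c$ are disjoint subsets of $R$, and $\bu$ vanishes on $U^c$. By \eqref{eq:z},
\[
\|(\bu-\bv)_R\|_2^2\ge\sum_{i\in S\cap R}\big[(u_i-v_i)^2+z_i^2\big]\ge\sum_{i\in S\cap R}\frac{u_i^2}{w_i}.
\]
The last step applies the Cauchy--Schwarz inequality to $u_i=(u_i-v_i)+\sqrt{d_i}z_i$. Also $\langle\br,\bu\rangle\le\tau_k\sum_{i\in S\cap R}|u_i|$. Substituting in \eqref{eq:energy} gives
\begin{equation}\label{eq:psi}
L_k-\epsilon_0^2\le\Psi(\tau_k),\qquad\Psi(t):=\sum_{i\in S}\Big(2t|u_i|-\frac{u_i^2}{w_i}\Big)_+ .
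\end{equation}
The function $\Psi$ is nonnegative and nondecreasing.

\emph{Step 3: counting the deletions.} For every $t>0$,
\begin{equation}\label{eq:level}
\sum_{k<K:\ \tau_k\le t}\tau_k^2\le\Psi(t),
\end{equation}
with strict inequality when the sum is nonempty. Indeed, let $k$ be the first index in the sum. By \eqref{eq:basic} and \eqref{eq:psi}, the sum is at most $L_k-L_K<L_k-\epsilon_0^2\le\Psi(t)$.

Integrate \eqref{eq:level} against $2t^{-3}dt$ over $(0,\infty)$. Every $\tau_k$ with $k<K$ is positive and contributes exactly $1$ on the left. On the right, an index with $u_i\ne0$ contributes
\[
\int_{|u_i|/(2w_i)}^\infty\Big(2t|u_i|-\frac{u_i^2}{w_i}\Big)\frac{2\,dt}{t^3}=8w_i-4w_i=4w_i .
\]
By \eqref{eq:cond}, we obtain $K<4\sum_iw_i\le4s+2\pi\Gamma^2\le\ell-s=K$. This is a contradiction, so GARD stops at some $k\le\ell-s$.

\emph{Step 4: the error.} At the stopping time, put $U=S\cup T_k$ and $\bv=\X\bt_*$. Then $\bv_{U^c}=(\bn-\br^{(k)})_{U^c}$ has Euclidean norm at most $2\epsilon_0$. Now apply \eqref{eq:spread}.
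\end{proof}

\section{Proof of Theorem \ref{th:two}}\label{app:two}

\begin{proof}
\emph{The design.} Put $\lambda=sh$, $\Lambda=\lambda\ln h$ and $q_t=2(1+1/\lambda)^t$. Let $K$ be the least integer with $q_K\ge h\ln h$. Then $K\ge1$ and $q_K\le2h\ln h$. Using $\ln(1+1/\lambda)\ge1/(\lambda+1)$ and $\frac12\ln h\le h^{1/4}$, we get
\[
K\le1+\tfrac54(\lambda+1)\ln h\le2\Lambda .
\]
Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{i=1}^tq_i=(\lambda+1)(q_t-2),\qquad\sum_{i=1}^tq_i^2=\frac{(\lambda+1)^2}{2\lambda+1}(q_t^2-4).
\end{equation}
Let $F=3\Lambda$, $N=\lceil Fh^2\rceil$, $\varepsilon=\sqrt{F/N}\le1/h$ and $M=5h\ln h$, so that $sM=5\Lambda$. The design has
\begin{itemize}
\item the $K$ \emph{graded} rows $(1,-q_t)$, $t=1,\dots,K$;
\item $N$ \emph{light} rows $\varepsilon(1,-1)$;
\item $s$ \emph{triggers} $(M,0)$.
\end{itemize}
Thus $sh^3\le n=K+N+s\le4sh^3\ln h$.

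\emph{The concentration constant.} Put $\nu=|\theta_2|+|\theta_1-\theta_2|$, and note that
\[
\theta_1-q_t\theta_2=(\theta_1-\theta_2)-(q_t-1)\theta_2 .
\]
By \eqref{eq:sums}, $\sum_t(q_t-1)\ge\Lambda h-2\lambda-K\ge\frac34\Lambda h$. Also $N\varepsilon\ge3\Lambda h$. Therefore
\[
\|\X\bt\|_1\ge\tfrac34\Lambda h|\theta_2|+(3\Lambda h-K)|\theta_1-\theta_2|\ge\tfrac34\Lambda h\nu .
\]
Every entry of $\X\bt$ has magnitude at most $M\nu$. Hence $\rho_s\le sM/(\frac34\Lambda h)\le7/h$. The second inequality of the theorem follows from $h^{-3}\le4s\ln h/n$ and $\ln h\le\frac13\ln(n/s)$.

\emph{The run of GARD.} Give the triggers the response $aM$, with $a>0$, and all other rows the response zero. Suppose that the retained rows are the triggers, the light rows and the graded rows $1,\dots,t$, where $t\ge1$. For fixed $\theta_1$, the optimal second coordinate is $\theta_2=w\theta_1$, where
\[
w=\frac{F+\sum_{i\le t}q_i}{F+\sum_{i\le t}q_i^2}\in(0,1).
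\]
The clean rows then contribute $E\theta_1^2$ to the squared loss. Comparing with $\theta_2=0$ shows that $0\le E\le t+F\le sM$. Minimizing $sM^2(a-\theta_1)^2+E\theta_1^2$ shows that $\theta_1>0$, and that each trigger has residual $E\theta_1/(sM)\in[0,\theta_1]$. Each light row has absolute residual $\varepsilon(1-w)\theta_1<\theta_1$.

Graded row $i$ has residual $(q_iw-1)\theta_1$. By \eqref{eq:sums},
\[
q_t\Big(F+\sum_{i\le t}q_i\Big)-2\Big(F+\sum_{i\le t}q_i^2\Big)=(q_t-2)\Big[F-\frac{\lambda+1}{2\lambda+1}(q_t+4\lambda+4)\Big].
\]
This is positive, because $2<q_t\le2\Lambda$, $4\lambda+4\le2\Lambda$ and $(\lambda+1)/(2\lambda+1)\le2/3$. Hence $q_tw-1>1$. For $i<t$ we have $-1<q_iw-1<q_tw-1$. So graded row $t$ has the unique largest absolute residual, and it is deleted.

By induction, GARD deletes all graded rows. It then returns the exact fit $(a,a)^T\neq\mathbf0$.
\end{proof}

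\section{Proof of Theorem \ref{th:rev}}\label{app:rev}

For $\bt=(1,0)^T$, the two long rows carry the fraction $1.2/2.2>1/2$ of $\|\X\bt\|_1$. So LAD does not correct two outliers.

For GARD, the idea is that a clean unit row can be deleted only while both long rows are retained. These two rows almost fix the fit, and the normal equations then almost fix the number of retained clean rows.

\begin{proof}
Let there be at most $N/100$ outliers, in arbitrary positions. Call the rows $(1,0)$ group A and the rows $(0,1)$ group B. Call a step \emph{false} if it deletes a clean row of A or B. Let $\alpha N$ and $\gamma N$ be the numbers of retained clean rows in A and B. Initially $\alpha,\gamma\in[0.99,1]$.

We claim that every false step deletes a row of A and begins with $\alpha\ge0.72$. Consider a false step, and assume the claim for all earlier ones. Then $\gamma$ has its initial value, and $\alpha\ge0.72-1/N\ge0.7$. Both groups still contain clean rows, and one of these has the largest absolute residual $\tau$. Hence $\tau=\|\bt\|_\infty>0$, where $\bt$ is the current fit.

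Let $r_\pm$ be the residuals of the long rows, taken to be zero for a deleted row. The outliers in A and B have absolute residuals at most $\tau$. Dividing the normal equations by $N$ gives
\begin{align}
|0.6(r_++r_-)-\alpha\theta_1|&\le0.01\tau,\label{eq:n1}\\
|0.3(r_++r_-)+0.02(r_+-r_-)-\gamma\theta_2|&\le0.01\tau.\nonumber
\end{align}
Eliminating $r_++r_-$ and using $|r_+-r_-|\le2\tau$, we get
\begin{equation}\label{eq:n2}
|\gamma\theta_2-\alpha\theta_1/2|\le0.055\tau .
\end{equation}
Thus $|\theta_2|\le0.555\tau/0.99<\tau$. So $\tau=|\theta_1|$, and the deleted row belongs to A. By \eqref{eq:n1}, $|r_++r_-|\ge0.69\tau/0.6>\tau$, so both long rows are still retained.

Let $\bar\bt$ be the unique vector that fits the two long observations exactly. It does not depend on the step. Solving the $2\times2$ system gives
\[
\bar\theta_1-\theta_1=\frac{0.32r_--0.28r_+}{0.024N},\qquad\bar\theta_2-\theta_2=\frac{r_+-r_-}{0.04N}.
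\]
Hence $\|\bar\bt-\bt\|_\infty\le50\tau/N\le0.005|\theta_1|$. In particular $\bar\theta_1\ne0$. Since $|\theta_2|\le|\theta_1|$, the fixed ratio $z=\bar\theta_2/\bar\theta_1$ satisfies $|z-\theta_2/\theta_1|\le0.01/0.995<0.011$. Together with \eqref{eq:n2}, this gives
\[
|2\gamma z-\alpha|\le0.132 .
\]
The same inequality, with the same $\gamma$ and $z$, held at the first false step, where $\alpha$ was at least $0.99$. Therefore the current $\alpha$ is at least $0.99-0.264>0.72$, which proves the claim.

Both groups consequently contain clean rows when GARD stops. Their residuals are zero, so $\bt_*=\mathbf0=\bt_0$.
\end{proof}

\end{document}
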